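\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\hs}{\hat{\sigma}^2_{(s)}}
\newcommand{\hu}{\mathfrak{s}^2_{(s)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cd}{\stackrel{\mathbf{d}}{\longrightarrow}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Nor}{\mathrm{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Variance estimation under a tree order]{Short Proofs of the Limit
Theorems for the Variance Estimator under a Tree Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the limit theorems of Bandyopadhyay and Chaudhuri for
the maximum likelihood estimator of the common variance of many normal
populations with tree ordered means. The proofs evaluate the sum of squares at
two feasible points and never use the fitted means. They need no bound on the
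true means, and they give the almost sure Neyman--Scott limit for any error
distribution with finite variance. The method also decides three cases that
were previously examined by simulation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
When $s$ treatments are compared with one control, it is often known beforehand
that no treatment has a smaller mean response than the control. The
inequalities $\mu_0\le\mu_i$, $1\le i\le s$, are called the tree order. Under
this constraint the \emph{maximum likelihood estimator} (MLE) of the means is
delicate for large $s$. Lee \cite{lee} showed that, with bounded means and
sample sizes, its bias at the control tends to $-\infty$. Chaudhuri and Perlman
\cite{cp} found growth conditions under which the control mean is estimated
consistently.

Bandyopadhyay and Chaudhuri \cite{bc} studied the MLE of the common variance
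$\sigma^2$, and their paper is the closest earlier work. It has two central
results. One \cite[Theorem 2]{bc} gives consistency and a \emph{central limit
theorem} (CLT) when the total sample size grows fast enough. The other
\cite[Theorem 4]{bc} says that, with $m$ observations per population, the MLE
converges to $(m-1)\sigma^2/m$, as in the unconstrained example of Neyman and
Scott \cite{ns}. We know of no other proof of these two theorems. For related
work on the variance MLE in shape restricted regression, see Meyer and
Woodroofe \cite{mw}.

Most of the effort in \cite{bc} goes into the second result. The proof there
starts from a formula for the fitted control mean as a minimum over subsets of
the treatments. It then uses bounds on that minimum, the asymptotics of normal
extremes, a leave-one-out comparison, and a conditional estimate involving
products of normal tail probabilities.

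All of these steps can be replaced by one observation. The vector of sample
means becomes tree ordered when a \emph{single} coordinate is changed: lower
the control to the smallest sample mean. So the constraint adds at most one
squared term to the residual sum of squares, and this term is negligible by the
\emph{strong law of large numbers} (SLLN). For the first result, it is enough
to note that the residual sum of squares lies between two chi-square variables.

Bounding the distance to a cone by choosing a point of the cone is a standard
device, used for instance in \cite{crpw}. The two inequalities behind the
chi-square comparison already occur in \cite[equation (21) and
Theorem 5(2)]{bc}. What we add is the choice of point just described, and the
remark that these bounds suffice.

\subsection{The Constrained Estimator of $\sigma^2$}
Let $X_{ij}=\mu_i+\eps_{ij}$ for $i\ge0$ and $j\ge1$. At stage $s$ we observe
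$X_{ij}$ for $0\le i\le s$ and $1\le j\le n_i$, where the sample sizes
$n_i\ge1$ may depend on $s$. Put $N=\sum_{i=0}^s n_i$, so that $N\ge s+1$. Let
$\bar X_i$ and $\bar\eps_i$ be the averages of the observations and of the
errors in sample $i$. Dependence on $s$ is mostly left out of the notation.
Define
\[
Q(\nu)=\sum_{i=0}^s\sum_{j=1}^{n_i}(X_{ij}-\nu_i)^2,\qquad
K=\{\nu\in\mathbb{R}^{s+1}:\nu_0\le\nu_i\text{ for }1\le i\le s\}.
\]
The constrained least squares estimator of $\sigma^2$, which is the MLE when
the errors are normal, is
\[
\hs=\frac1N\min_{\nu\in K}Q(\nu).
\]
We compare it with the two sums
\[
W=\sum_{i=0}^s\sum_{j=1}^{n_i}(X_{ij}-\bar X_i)^2
\qquad\text{and}\qquad
T=\sum_{i=0}^s\sum_{j=1}^{n_i}\eps_{ij}^2 .
\]

\subsection{Main Results}
Two assumptions are always in force.
\begin{itemize}
\item[\textbf{A1:}] $\mu_0\le\mu_i$ for every $i\ge1$.
\item[\textbf{A2:}] The $\eps_{ij}$ are i.i.d.\ with mean $0$ and variance
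$\sigma^2\in(0,\infty)$.
\end{itemize}
Normality is assumed only where it is stated. In \cite{bc} it is assumed
throughout, together with bounded means, equal treatment sample sizes, and
sample sizes that are non-decreasing in $s$. All limits below are as
$s\to\infty$.

The first theorem contains \cite[Theorem 2]{bc}.

\begin{theorem}\label{thm:general}
Let the errors be normal.
\begin{itemize}
\item[(a)] Almost surely, $0\le\limsup\hs\le\sigma^2$.
\item[(b)] If $s/N\to0$, then $\hs\to\sigma^2$ a.s.
\item[(c)] If $s/\sqrt N\to0$, then
$\sqrt N(\hs-\sigma^2)\cd\Nor(0,2\sigma^4)$.
\end{itemize}
\end{theorem}

As in \cite{bc}, the proof is valid for any constraint that the true means
satisfy. It also gives \cite[Theorems 1 and 3]{bc}, which we state together.

\begin{corollary}\label{cor}
Let the errors be normal. The conclusion of {\rm(b)} holds if $s/n_0\to0$, and
that of {\rm(c)} holds if $s/\sqrt{n_0}\to0$. Both conclusions hold in the
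model with only two populations, of sample sizes $m$ and $m's$, where
$m,m'\ge1$ are fixed.
\end{corollary}

The second theorem contains \cite[Theorem 4]{bc}.

\begin{theorem}\label{thm:ns}
If $n_0=n_1=\cdots=n_s=m$ for a fixed $m\ge2$, then
\[
\hs\longrightarrow\frac{m-1}{m}\,\sigma^2\quad\text{a.s.}
\]
\end{theorem}

Here the errors need not be normal, which answers a question raised in
\cite[Section 1.3]{bc}. The almost sure convergence also deserves mention. It
is asserted in \cite{bc}, but the argument there controls the two terms due to
the constraint only in probability and in mean.

\subsection{Comparison with the Unbiased Estimator}
For $N>s+1$, the pooled variance $\hu=W/(N-s-1)$ is unbiased. The inequality
$W\le N\hs\le T$ of Lemma~\ref{lem} gives
\[
E[\hs]\le\sigma^2=E[\hu]
\qquad\text{and}\qquad
\hs\ge\frac{N-s-1}{N}\,\hu .
\]
In the setting of Theorem~\ref{thm:general}(b), the proof below shows that
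$W/N\to\sigma^2$ a.s., so $\hs-\hu\to0$ a.s. The same is true in the two
population model, where the divisor is $N-2$. This recovers
\cite[Theorem 5]{bc}.

\subsection{Outline}
Section~\ref{sec:cases} states three further consequences of the method.
Section~\ref{sec:proofs} proves the main results from one short lemma, which is
proved at the start of Section~\ref{sec:tech}. The remainder of that section
proves the statements of Section~\ref{sec:cases} and is not needed for the main
results.

\section{Some Previously Unresolved Cases}\label{sec:cases}

Three designs with a common treatment sample size $n$ are explored by
simulation in \cite[Section 2]{bc}:
\begin{enumerate}
\item $n_0=n$ is fixed;
\item $n_0=n$ grows like $(\log s)^2$;
\item $n_0=O(s)$ and $n$ is bounded.
\end{enumerate}
In the first two, a CLT holds after a change of centring.

\begin{proposition}\label{prop:clt}
Let the errors be normal and let $n_0=\cdots=n_s=n\ge2$, where $n$ may depend
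on $s$. Then
\[
\sqrt{\frac{nN}{n-1}}\left(\hs-\frac{n-1}{n}\,\sigma^2\right)
\cd\Nor(0,2\sigma^4).
\]
\end{proposition}

In case (2) we have $\sqrt N/n\to\infty$. Hence $\sqrt N(\hs-\sigma^2)$ tends
to $-\infty$ in probability, although $\hs$ is consistent. In fact neither
growth condition in Theorem~\ref{thm:general} can be relaxed.

\begin{proposition}\label{prop:nec}
Let the errors be normal. If $\hs\to\sigma^2$ in probability, then $s/N\to0$.
If $\sqrt N(\hs-\sigma^2)\cd\Nor(0,2\sigma^4)$, then $s/\sqrt N\to0$.
\end{proposition}

In case (3) we have $N=O(s)$, so the estimator is inconsistent, although the
simulations had suggested that it might be consistent.

Finally, it is remarked in \cite{bc}, without proof, that a finite fourth
moment can replace normality in Theorem~\ref{thm:general}. For consistency, two
moments are enough.

\begin{proposition}\label{prop:free}
If each $n_i$ is non-decreasing in $s$, then parts {\rm(a)} and {\rm(b)} of
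Theorem~\ref{thm:general} hold without normality. If also
$E[\eps_{01}^4]<\infty$, then part {\rm(c)} holds with limiting variance
$\operatorname{Var}(\eps_{01}^2)$.
\end{proposition}

\section{Proofs of the Main Results}\label{sec:proofs}

After rescaling the data we may take $\sigma=1$ in all proofs. By
Lemma~\ref{lem} of Section~\ref{sec:tech},
\begin{align}
W\le N\hs&\le T,\label{eq:one}\\
W\le N\hs&\le W+4n_0\max_{0\le i\le s}\bar\eps_i^{\,2}.\label{eq:two}
\end{align}

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor}}
Let $U$ be either end of \eqref{eq:one}. Then $U\sim\chi^2_d$, with $d=N-s-1$
for $W$ and $d=N$ for $T$. We use Cantelli's fourth moment argument. Since
$E[(U-d)^4]=12d(d+4)\le60N^2$ and $N>s$,
\[
E\sum_{s\ge1}\Big(\frac{U-d}{N}\Big)^4\le\sum_{s\ge1}\frac{60}{s^2}<\infty .
\]
So $(U-d)/N\to0$ a.s., and \eqref{eq:one} gives
\[
1-\frac{s+1}{N}+o(1)\le\hs\le1+o(1)\quad\text{a.s.}
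\]
This proves (a) and (b). If $s/\sqrt N\to0$, then $d=N+o(\sqrt N)$ at both
ends, so $(U-N)/\sqrt N\cd\Nor(0,2)$ at both ends by the ordinary CLT. The
distribution function of $\sqrt N(\hs-1)$ lies between those of these two
variables, which proves (c).

The first assertion of Corollary~\ref{cor} follows from $N\ge n_0$. With two
populations, $W\sim\chi^2_{N-2}$ and $N=m+m's>s$, so the argument above applies
with $2$ in place of $s+1$.\qed

\subsection{Proof of Theorem~\ref{thm:ns}}
Now $N=m(s+1)$, and $W$ is the sum of the first $s+1$ terms of the i.i.d.\
sequence $\sum_{j=1}^m(\eps_{ij}-\bar\eps_i)^2$, $i\ge0$, whose mean is $m-1$.
Thus $W/N\to(m-1)/m$ a.s.\ by the SLLN.

The $\bar\eps_i^{\,2}$ are also i.i.d.\ and integrable. Their averages converge
a.s.\ to a finite limit, which forces $\bar\eps_i^{\,2}/i\to0$ a.s.\ as
$i\to\infty$. Hence $\max_{0\le i\le s}\bar\eps_i^{\,2}=o(s)$ a.s. Dividing
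\eqref{eq:two} by $N$ finishes the proof.\qed

\section{Technical Results}\label{sec:tech}

\begin{lemma}\label{lem}
Under \textbf{A1}, inequalities \eqref{eq:one} and \eqref{eq:two} hold for all
sample sizes and all values of the errors.
\end{lemma}

\begin{proof}
Expanding the squares about the sample means gives
\begin{equation}\label{eq:anova}
Q(\nu)=W+\sum_{i=0}^s n_i(\bar X_i-\nu_i)^2 .
\end{equation}
So $N\hs\ge W$. Since $\mu=(\mu_0,\dots,\mu_s)\in K$, we also have
$N\hs\le Q(\mu)=T$. Next, let $\bar X_k$ be the smallest of
$\bar X_0,\dots,\bar X_s$. The point $(\bar X_k,\bar X_1,\dots,\bar X_s)$
belongs to $K$, so $N\hs\le W+n_0(\bar X_0-\bar X_k)^2$. Finally,
$\mu_0\le\mu_k$ gives
\[
0\le\bar X_0-\bar X_k\le\bar\eps_0-\bar\eps_k
\le2\max_{0\le i\le s}|\bar\eps_i| .\qedhere
\]
\end{proof}

We turn to the statements of Section~\ref{sec:cases}. Put
$Z_i=\sqrt{n_i}\,\bar\eps_i$. For normal errors and each fixed $s$, the
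variables $Z_0,\dots,Z_s$ are independent and standard normal.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Here $W\sim\chi^2_d$ with $d=N(n-1)/n\ge s+1$. By \eqref{eq:two} and Jensen's
inequality,
\[
E\big|N\hs-W\big|\le4E\Big[\max_{0\le i\le s}Z_i^2\Big]
\le4\Big(\sum_{i=0}^sE[Z_i^6]\Big)^{1/3}=O(s^{1/3})=o(\sqrt d).
\]
Therefore $(N\hs-d)/\sqrt d$, which is the variable in the statement, has the
same limit law $\Nor(0,2)$ as $(W-d)/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Take $\nu_0=\mu_0$ and $\nu_i=\max(\mu_i,\bar X_i)$ for $i\ge1$. This point is
in $K$, and \eqref{eq:anova} gives
\[
N\hs\le Q(\nu)=T-\sum_{i=1}^s\max(Z_i,0)^2 .
\]
The summands have mean $1/2$, so $\bP(N\hs\le T-s/4)\to1$ by Chebyshev's
inequality. If $s/N\ge c>0$ along a subsequence, then $T/N\to1$ gives
$\bP(\hs\le1-c/8)\to1$ along it, and consistency fails. If $s/\sqrt N\ge c>0$
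along a subsequence, then along it
\[
\liminf\bP\big(\hs\le1\big)\ge
\lim\bP\Big(\frac{T-N}{\sqrt N}\le\frac c4\Big)>\frac12 ,
\]
which excludes the limit law $\Nor(0,2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The set of observations increases with $s$, so $T$ is the sum of the first $N$
terms of one i.i.d.\ sequence. Thus $T/N\to1$ a.s., and (a) follows from
\eqref{eq:one}.

For (b), fix $k\ge2$ and cut each sample into consecutive blocks of $k$
observations, discarding any incomplete last block. The number $b$ of blocks
satisfies $N-k(s+1)\le kb\le N$, so $b/N\to1/k$. Centring a block at its own
mean, rather than at $\bar X_i$, cannot increase its sum of squares. Hence $W$
is at least the total of the $b$ within-block sums of squares. These are
i.i.d.\ with mean $k-1$, and the set of blocks increases with $s$. The SLLN
gives $\liminf W/N\ge(k-1)/k$ a.s. Now let $k\to\infty$ and use \eqref{eq:one}.

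For (c), \eqref{eq:one} and \eqref{eq:anova} give
$E|T-N\hs|\le E[T-W]=s+1=o(\sqrt N)$. So the claim follows from the ordinary
CLT for $T$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{bc}
A.~Bandyopadhyay and S.~Chaudhuri,
Variance estimation for tree order restricted models,
arXiv:1202.3570 (2012). Numbered references are to the arXiv text.

\bibitem{crpw}
V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo and A.~S.~Willsky,
The convex geometry of linear inverse problems,
\emph{Found. Comput. Math.} \textbf{12} (2012), 805--849.

\bibitem{cp}
S.~Chaudhuri and M.~D.~Perlman,
Consistent estimation of the minimum normal mean under the tree-order
restriction,
\emph{J. Statist. Plann. Inference} \textbf{137} (2007), 3317--3335.

\bibitem{lee}
C.-I.~C.~Lee,
Quadratic loss of order restricted estimators for treatment means with a
control,
\emph{Ann. Statist.} \textbf{16} (1988), 751--758.

\bibitem{mw}
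M.~Meyer and M.~Woodroofe,
On the degrees of freedom in shape-restricted regression,
\emph{Ann. Statist.} \textbf{28} (2000), 1083--1104.

\bibitem{ns}
J.~Neyman and E.~L.~Scott,
Consistent estimates based on partially consistent observations,
\emph{Econometrica} \textbf{16} (1948), 1--32.

\end{thebibliography}

\end{document}
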